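# A Square-Root Law for Differentially Private Sublinear Average Degree Approximation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The mean of $s$ sampled degrees estimates the average degree of an $n$-vertex graph with mean squared error $\sigma^2/s$, where $\sigma^2$ is the variance of the degree sequence. We study the least $\tau$ for which an $\epsilon$-edge differentially private algorithm with $s$ queries has mean squared error at most $\sigma^2/s+\tau^2$ on every graph of maximum degree at most $D$. For $\sqrt n\le s\le cn$ with $c$ a small constant, $1/n\le\epsilon\le1$ and $D\ge8$, the answer is
$$\frac1{\epsilon n}+\sqrt{\frac{\min\{D,1/\epsilon\}}{\epsilon ns}}$$
up to a factor $O(\log^4 n)$. Thus the factor $D$ in the estimator of Sivasubramaniam, Li and He can be reduced to $\sqrt D$, but it cannot be removed. The lower bound allows bias, adaptive degree, neighbor and pair queries, and a factor $1+c$ on the sampling term. Some restriction on that factor is necessary: a biased private estimator achieves $22\sigma^2/s+O(1/(\epsilon n)^2)$.

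## 1 INTRODUCTION

A sublinear algorithm never looks at most of its input, so one may hope that it needs little noise to be private. For tabular data, privacy amplification by subsampling [1] makes this precise. Vertex degrees behave differently. An edge moves a degree by one, while exchanging a sampled vertex for another can move it by the maximum degree $D$.

Sivasubramaniam, Li and He [14] identified this obstacle while privatizing Feige's average degree estimator [6], which is built from means of about $\sqrt n$ sampled degrees. For a sample of size $s$, they add Laplace noise of order $1/(\epsilon s)$ on general graphs. On graphs of maximum degree $D$ they show that scale $8D/(\epsilon n)$ suffices when $\epsilon\le 8s/n$. They ask whether the factor $D$ can be removed. This would give noise $O(1/(\epsilon n))$, as if the whole graph had been read.

We answer this question, allowing the algorithm to change as well as its analysis. Call an algorithm *$(C,\tau)$-accurate* if, on every graph $G$ of maximum degree at most $D$, its mean squared error is at most $C\sigma_G^2/s+\tau^2$. A sample mean with centered noise, as in [14], has $C=1$. Define
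$$\tau^*=\frac1{\epsilon n}+\sqrt{\frac{\min\{D,1/\epsilon\}}{\epsilon ns}}.$$
Throughout, $c>0$ is a small absolute constant, $n$ is sufficiently large, and
$$1100\ln n\le s\le cn,\qquad 1/n\le\epsilon\le1,\qquad 8\le D\le n-1.$$
For $\epsilon$-edge-private algorithms with $s$ queries, we prove the following.

- Every $(1+c,\tau)$-accurate algorithm has $\tau=\Omega(\tau^*)$, even with adaptive degree, neighbor and pair queries. For unbiased algorithms this holds for every $C$ (Theorem 3).
- With degree queries alone, an unbiased estimator achieves $C=1+\gamma$ and $\tau=O(\tau^*)$ for each fixed $\gamma>0$. For $s\ge\sqrt n$, another estimator achieves $C=1$ and $\tau=O(\tau^*\log^4n)$ (Theorem 2).
- A biased estimator achieves $C=22$ and $\tau=O(1/(\epsilon n))$ (Theorem 2). A constant factor in the sampling term can therefore change the privacy term polynomially.
- The threshold $\sqrt n$ for $C=1$ has the right exponent. For $\epsilon=1$ and general graphs, the optimum is polynomially larger than $\tau^*$ when $s\le n^{1/2-\Omega(1)}$. When $s\le n^{1/4}$, the noise $O(1/s)$ of [14] is optimal up to a factor $O(\sqrt{\log n})$ (Theorem 4).

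The table gives $\tau$ at $s=\sqrt n$.

| Setting | [14], $C=1$ | Optimum, $C=1$ | Achieved, $C=22$ |
|---|---|---|---|
| $\epsilon=1$, general graphs | $O(n^{-1/2})$ | $\tilde\Theta(n^{-3/4})$ | $O(n^{-1})$ |
| $\epsilon=n^{-1/2}$, $D\le\sqrt n$ | $O(D/\sqrt n)$ | $\tilde\Theta(\sqrt D/\sqrt n)$ | $O(1/\sqrt n)$ |

Later work improved the approximation ratio of [14] to $1+\alpha$ using neighbor queries [3], and gave general transformations [4, 15] whose noise scales with a bound on the sampling error divided by $\epsilon$. Our subject is the additive cost of privacy relative to each graph's own sampling error, which those results do not determine. The amplification theorem of [7] for sampled neighborhoods treats a changed record as an arbitrary replacement, so its application to the sample mean gives Laplace noise linear in $D$. The separation between privacy and sublinear time in [2] concerns a high-dimensional problem based on marginals. For tabular data, [11] compares sampling variance with amplified noise, and [12] shows that low bias is costly in private mean estimation.

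**Organization.** Section 2 fixes the model. Section 3 gives one mechanism, its privacy analysis, and three estimators derived from it. Section 4 proves the lower bounds, and Section 5 lists what remains open.

## 2 BACKGROUND

**Average Degree Approximation.** For a graph $G$ with $n$ vertices, let $\bar d$ be the average degree and $\sigma^2=\sigma_G^2=\frac1n\sum_v(\deg v-\bar d)^2$. The graph is *$D$-bounded* if all degrees are at most $D$. General graphs are the case $D=n-1$.

A query asks for the degree of a vertex, its $i$th neighbor, or whether a pair is an edge. Adjacency lists are ordered arbitrarily, and guarantees must hold for all orderings. The bound $s$ on the number of queries holds in every execution. Write $p=s/n$ and $H_k=\sum_{i=1}^k1/i$.

For $x\in\mathbb R^s$ with order statistics $x_{(1)}\le\dots\le x_{(s)}$, put
$$X=\sum_i x_i,\qquad R_k=x_{(s+1-k)}-x_{(k)}.$$
If $x$ lists the degrees of a uniformly random set of $s$ vertices, then
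$$\mathbb EX=s\bar d,\qquad \operatorname{Var}X=s\sigma^2\,\frac{n-s}{n-1},\qquad \mathbb ER_1^2\le2s\sigma^2. \tag{1}$$
The last bound follows from $R_1^2\le2\sum_i(x_i-\bar d)^2$.

**Differential Privacy.** We use the edge version of the definition in [5], together with its usual relaxation.

**Definition 1.** An algorithm $A$ is *$(\epsilon,\delta)$-edge-DP* if $\Pr[A(G)\in I]\le e^\epsilon\Pr[A(G')\in I]+\delta$ for every event $I$ and all $G,G'$ differing in one edge. When $\delta=0$ it is *$\epsilon$-edge-DP*.

## 3 PRIVATE AVERAGE DEGREE APPROXIMATION

Our mechanism adds noise whose scale grows with the spread of the sample. It also chooses a large scale with small probability when the spread is small. These rare executions conceal whether a vertex of unusual degree was sampled.

Data-dependent scales with polynomial tails come from smooth sensitivity [13], and symmetric Pareto noise is used in [15]. Exchanging one sampled element for another is the standard coupling behind amplification [1]. The additional ingredient here is the distribution of the scale in Line 4.

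---
**Algorithm 1** Random-Scale Estimator

1. **INPUT:** graph $G$, parameters $s,D,\epsilon$, a number $\Gamma\ge1$, functions $F,r_1,r_2,r_3$
2. Sample a set $S$ of $s$ vertices without replacement, and let $x=(\min\{\deg v,D\})_{v\in S}$
3. Set $B=10^6\,\Gamma^4p/\epsilon$ and draw $\xi$ uniformly from $(0,1)$
4. $L\leftarrow\max\{r_3(x),\ \min(r_2(x),B\xi^{-1}),\ \min(r_1(x),B\xi^{-1/2}),\ B\xi^{-1/3}\}$
5. Draw an independent $Z$ with density $\frac32(1+|z|)^{-4}$
6. **return** $(F(x)+LZ)/s$

---

### 3.1 Privacy Analysis

An *inward swap* of $x$ replaces one coordinate by a value in $[x_{(3)},x_{(s-2)}]$.

**Definition 2.** Let $F$ and $D\ge r_1\ge r_2\ge r_3\ge0$ be symmetric functions on $[0,D]^s$ that are 3-Lipschitz in $\ell_1$. They are *$\Gamma$-admissible* if every inward swap $x'$ of every $x$ with $r_3(x)<100/\epsilon$ satisfies
$$|F(x)-F(x')|\le\Gamma r_3(x),\qquad r_3(x')\le r_3(x)\le r_2(x'),\qquad r_2(x)\le r_1(x').$$

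For fixed $x$ and $\ell\ge B$, Line 4 gives
$$\Pr[L\ge\ell]=(B/\ell)^{k_x(\ell)},\qquad k_x(\ell)=|\{i:r_i(x)<\ell\}|. \tag{2}$$

**Theorem 1.** *With $\Gamma$-admissible functions, Algorithm 1 is $\epsilon$-edge-DP on all graphs.*

*Proof.* The density of $aZ$ is $\phi_a(z)=\frac32a^3(a+|z|)^{-4}$. By the triangle inequality,
$$\frac{\phi_a(z)}{\phi_{a'}(z')}\le\Big(\frac a{a'}\Big)^3\max\Big\{1,\frac{a'+|z-z'|}{a}\Big\}^4. \tag{3}$$
Regard the clipped degrees as an arbitrary real vector $d\in[0,D]^n$. Fix $y\in\mathbb R$ and define
$$g_x=\mathbb E_\xi\,\phi_L(y-F(x)),\qquad J_x=\mathbb E_\xi\,L^{-1}\phi_L(y-F(x)),\qquad P=\mathbb E_S\,g_x.$$
Then $P$ is the density of $F+LZ$ at $y$.

We have $|\partial_z\ln\phi_a|\le4/a$ and $|\partial_a\ln\phi_a|\le3/a$. For fixed $\xi$, both $F$ and $L$ are 3-Lipschitz, and $L\ge B$. Hence $P$ is Lipschitz in each $d_v$, and almost everywhere
$$|\partial P/\partial d_v|\le21\,\mathbb E_S[\mathbf 1_{v\in S}J_x]. \tag{4}$$
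An edge changes two coordinates of $d$ by at most one each. It therefore suffices to bound (4) by $\epsilon P/2$.

*Comparing a sample with its swap.* We claim that if $r_3(x)<100/\epsilon$ and $x'$ is an inward swap of $x$, then
$$J_x\le1296\,\Gamma^4g_{x'}/B. \tag{5}$$
Let $L'$ be the scale for $x'$. The intervals $[\ell,2\ell)$ with $\ell=2^i\max\{B,r_3(x)\}$, $i\ge0$, are disjoint and cover the range of $L$. For each such $\ell$, admissibility gives
$$k_{x'}(\ell)\le k_x(\ell)+1,\qquad k_{x'}(2\ell)\ge\max\{1,k_{x'}(\ell)\}.$$
By (2),
$$\Pr[\ell\le L'<2\ell]\ge\tfrac12\Pr[L'\ge\ell]\ge\frac B{2\ell}\Pr[L\ge\ell].$$
Also $|F(x)-F(x')|\le\Gamma\ell$. So for $a,a'\in[\ell,2\ell)$, inequality (3) bounds $\phi_a(y-F(x))/\phi_{a'}(y-F(x'))$ by $8(2+\Gamma)^4\le648\Gamma^4$. The contribution of this interval to $J_x$ is thus at most $1296\Gamma^4/B$ times its contribution to $g_{x'}$. Summing over the intervals proves (5).

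*Summing over samples.* Sort the vertices by $d$, breaking ties arbitrarily. Call $S$ *typical* if it contains at least three of the first $\lfloor n/4\rfloor$ vertices and at least three of the last $\lfloor n/4\rfloor$. We split the expectation in (4) into three parts.

First, samples with $r_3(x)\ge100/\epsilon$ have $J_x\le\epsilon g_x/100$. They contribute at most $\epsilon P/100$.

Second, take any other typical $S\ni v$. At least $n/2-s\ge n/3$ vertices $u\notin S$ lie between the two outer quarters, and replacing $v$ by any of them is an inward swap. Average (5) over these $u$. Each set $S-v+u$ arises from at most $s$ pairs $(S,u)$, so this part contributes at most $3888\,\Gamma^4pP/B$.

Third, consider atypical samples. Hoeffding's inequality, which also holds without replacement [10], gives
$$\Pr[v\in S,\ S\text{ atypical}]\le2pe^{-s/50}\le pn^{-20}.$$
For any two samples and the same $\xi$, the scales are at least $B\ge1/n$ and differ by at most $n$. The values of $F$ differ by at most $3n^2$. By (3), the two densities have ratio at most $(1+n^2)^3(1+n^2+3n^3)^4\le n^{20}$. Hence $J_x\le g_x/B\le n^{20}P/B$ for every sample, and this part contributes at most $pP/B$.

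Altogether, (4) is at most $21\big(\epsilon/100+3889\,\Gamma^4p/B\big)P\le\epsilon P/2$. □

### 3.2 Accuracy Analysis

**Theorem 2.** *There are $\epsilon$-edge-DP algorithms making $s$ non-adaptive degree queries that are, respectively,*

*(a) unbiased on $D$-bounded graphs and $(1+\gamma,\,O(\tau^*/\gamma^2))$-accurate, for any given $0<\gamma\le1$;*

*(b) $(1,\,O(\tau^*\log^4n))$-accurate, provided $s\ge\sqrt n$;*

*(c) $(22,\,O(1/(\epsilon n)))$-accurate.*

*Proof.* Clipping does nothing on a $D$-bounded graph. Since $\mathbb EZ=0$ and $\mathbb EZ^2=1$, the mean squared error multiplied by $s^2$ is $\mathbb E(F-s\bar d)^2+\mathbb EL^2$. Integrating (2) gives
$$\mathbb E_\xi L^2\le\max\{B,r_3\}^2+\int_0^{r_1}2B\,d\ell+\int_B^\infty\frac{2B^3}{\ell^2}\,d\ell\le r_3^2+2Br_1+3B^2. \tag{6}$$
Replacing a coordinate moves each order statistic no further than the adjacent one. An inward swap also cannot lower any of the three smallest order statistics or raise any of the three largest. Therefore
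$$R_{k+1}(x)\le R_k(x')\le R_k(x)\qquad(k\le3). \tag{7}$$

For (a) and (b), take $\Gamma\ge2$ and
$$r_1=r_2=M=\min\{D,100/\epsilon\},\qquad r_3=\min\{2R_1/\Gamma,M\}.$$
If $r_3<100/\epsilon$, then $r_3=2R_1/\Gamma$. An inward swap moves one coordinate by at most $R_1$. Together with (7), this shows that every symmetric 2-Lipschitz $F$ is $\Gamma$-admissible with these $r_i$. By (6),
$$\mathbb EL^2\le4\,\mathbb ER_1^2/\Gamma^2+O(\Gamma^8(s\tau^*)^2). \tag{8}$$

(a) Take $F=X$ and $\Gamma=\sqrt{8/\gamma}$, and apply (1) and (8).

(b) We shrink the extreme observations slightly, and use the variance saved to pay for the first term of (8). Put $H=H_s$ and
$$w_k=\frac1k+\frac1{s+1-k},\qquad h=\sum_kw_k\Big(x_{(k)}-\frac Xs\Big),\qquad F=X-\kappa h,\qquad\kappa=\frac1{32H^2}.$$
The weights sum to $2H$, so $|h|\le2HR_1$. The coefficient of each order statistic in $F$ lies in $[0,2]$, so $F$ is 2-Lipschitz. By Lemma 1 below,
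$$\operatorname{Cov}(X,h)\ge\tfrac18\mathbb ER_1^2-\frac{2H}s\operatorname{Var}X.$$
Consequently,
$$\begin{aligned}\mathbb E(F-s\bar d)^2&=\operatorname{Var}X-2\kappa\operatorname{Cov}(X,h)+\kappa^2\mathbb Eh^2\\&\le\Big(1+\frac1{8Hs}\Big)\operatorname{Var}X-\frac{\mathbb ER_1^2}{256H^2}.\end{aligned}$$
With $\Gamma=32H$, the last term cancels the first term of (8). For $s\ge\sqrt n$ we have $\frac{n-s}{n-1}\le1-\frac1{2s}$, so (1) bounds the remaining term by $s\sigma^2$.

(c) Let $F$ be the sum of the coordinates after clipping them to $[x_{(3)},x_{(s-2)}]$. Its coefficients on the order statistics are $(0,0,3,1,\dots,1,3,0,0)$. Take $r_k=R_k$ and $\Gamma=3$.

Under an inward swap, the order statistics of ranks $3,\dots,s-2$ move in one direction, interlace their old values, and stay in $[x_{(3)},x_{(s-2)}]$. Their total movement is at most $R_3$, so $|F(x)-F(x')|\le3R_3$. With (7), this proves admissibility.

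Finally, $|F-X|\le2R_1$, and (6) is at most $2R_1^2+4B^2$. By (1),
$$\mathbb E(F-s\bar d)^2+\mathbb EL^2\le2\operatorname{Var}X+10\,\mathbb ER_1^2+4B^2\le22s\sigma^2+4B^2.\qquad\square$$

**Lemma 1.** $\operatorname{Cov}\big(X,\sum_kw_kx_{(k)}\big)\ge\frac{1-p}4\,\mathbb ER_1^2$.

*Proof.* Let $N_t$ count the sampled degrees greater than $t$. Then
$$\sum_kw_kx_{(k)}=\int_0^D\Psi(N_t)\,dt,\qquad\Psi(N)=H_N+H_s-H_{s-N}.$$
Fix $t$, write $N=N_t$, and suppose $j$ vertices have degree greater than $t$. If $j\in\{0,n\}$, then $N$ is constantly $0$ or $s$ and this $t$ contributes nothing below. Otherwise, let $m_+$ and $m_-$ be the mean degrees of those $j$ vertices and of the others. Both $t$ and $\bar d$ lie in $[m_-,m_+]$, and $\mathbb E[X\mid N]=sm_-+(m_+-m_-)N$.

The hypergeometric probabilities $\pi_k=\Pr[N=k]$ satisfy
$$\pi_k\,k(n-j-s+k)=\pi_{k-1}(j-k+1)(s-k+1).$$
Also $nk-sj=k(n-j-s+k)-(j-k)(s-k)$. Summation by parts now gives
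$$n\operatorname{Cov}(N,H_N)=\mathbb E[(n-j-s+N)\mathbf 1_{N>0}].$$
Exchanging the two classes of vertices gives
$$n\operatorname{Cov}(N,-H_{s-N})=\mathbb E[(j-N)\mathbf 1_{N<s}].$$
Both integrands are nonnegative, and they sum to $n-s$ when $0<N<s$. Thus
$$\operatorname{Cov}(X,\Psi(N_t))\ge(1-p)\,|t-\bar d|\,\Pr[x_{(1)}\le t<x_{(s)}].$$
Integrate over $t$ and use $\int_a^b|t-\bar d|\,dt\ge(b-a)^2/4$. □

## 4 LOWER BOUNDS

### 4.1 Graphs with Independently Adjustable Degrees

We first construct graphs in which each degree can be changed on its own and each query reveals at most one degree.

Let $T=\lfloor D/8\rfloor$ and take the vertex set $\mathbb Z_n$. For every vertex $v$ and $1\le i\le T$, form a triangle with apex $v$ and base
$$\{v+3T+1-i,\ v+3T+i\}.$$
The $3T$ differences $2i-1$, $3T+1-i$ and $3T+i$ are distinct and smaller than $n/2$. Hence the triangles are edge-disjoint.

For an array $z\in\{0,\dots,T\}^n$, the graph $G(z)$ contains the base of triangle $(v,i)$ if $i>z_v$, and its other two sides if $i\le z_v$. Each vertex is a base vertex of $2T$ triangles and receives exactly one edge from each. Therefore
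$$\deg v=2T+2z_v\le D.$$
In each adjacency list, put those $2T$ edges first, in a fixed order of triangles. Follow them with the apex edges in order of $i$. The answer to any degree, neighbor or pair query is then determined by at most one entry of $z$, whose index is known from the query. Changing an entry by one takes three edge changes.

Given a $(C,\tau)$-accurate algorithm $A$, permute the entries of $z$ uniformly at random, run $A$ on the resulting graph, and set $Y=s(A-2T)/2$. Write $\nu=s^2\tau^2/4$, and let $\sigma_z^2$ be the variance of the entries. Then
$$\mathbb E_z\Big(Y-p\sum_vz_v\Big)^2\le Cs\sigma_z^2+\nu. \tag{9}$$
Pad the simulation so that it reads exactly $s$ distinct entries. Because of the permutation, each new entry is uniform among those not yet read, however it is chosen. So $Y$ is a fixed randomized function of the multiset of $s$ entries sampled without replacement.

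Suppose $A$ is $(\epsilon,\delta)$-edge-DP and $\|z-z'\|_1=m\le1/\epsilon$. Applying Definition 1 along $3m$ edge changes, and using $e^{3u}\le1+20u$ on $[0,1]$, gives
$$\Pr\nolimits_{z}[Y\in I]\le(1+20\epsilon m)\Pr\nolimits_{z'}[Y\in I]+61m\delta. \tag{10}$$

### 4.2 Lower Bound for D-Bounded Graphs

An algorithm with $C$ close to one must react when it sees a single outlier. Privacy then forces it to react occasionally on a regular graph, where there is no sampling error to absorb the cost.

**Theorem 3.** *Let $A$ be a $(C,\tau)$-accurate algorithm making at most $s$ adaptive degree, neighbor and pair queries. Then $\tau=\Omega(\tau^*)$, with an absolute constant, in each of the following cases:*

*(i) $C\le1+c$, and $A$ is $(\epsilon,\delta)$-edge-DP with $\delta\le c\epsilon s/n$;*

*(ii) $C$ is arbitrary, and $A$ is $\epsilon$-edge-DP and unbiased on $D$-bounded graphs.*

*Proof.* Choose $c\le1/250$ small enough for Lemma 2 below. Put $u=p/\epsilon$ and $t=\min\{T,\lfloor1/\epsilon\rfloor\}$. Then $t\ge1$ and $(s\tau^*)^2=\Theta(u^2+tu)$. We prove
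$$\nu=\Omega(\min\{t^2,tu\}), \tag{11}$$
$$\nu=\Omega(u^2)\quad\text{if }u\ge40. \tag{12}$$
The theorem follows from (11) when $u\le40t$, and from (12) otherwise.

Let $P$ be the law of $Y$ when all sampled entries are zero. By (9), $\mathbb E_PY^2\le\nu$. Let $Q$ be its law when one sampled entry is $t$ and the rest are zero. On an array with one entry $t$ and all others zero, $Y$ has law $(1-p)P+pQ$. By (10),
$$p\,(Q(I)-P(I))\le20\epsilon tP(I)+61t\delta. \tag{13}$$

*Case (i).* To prove (11), we may assume $\nu\le ct^2$. On an array with $j$ entries equal to $t$ and the rest zero, (9) gives
$$\mathbb E(Y/t-pj)^2\le(1+c)pj+c.$$
For $I=(t/2,\infty)$, Lemma 2 yields $Q(I)\ge3/4$. Markov's inequality yields $P(I)\le4c\le1/4$. Since $61t\delta\le p/4$, inequality (13) implies $P(I)\ge p/(80\epsilon t)$. Hence
$$\nu\ge\frac{t^2}4P(I)\ge\frac{tu}{320}.$$

For (12), take an array with $j=\lfloor1/\epsilon\rfloor\le n$ ones and all other entries zero. Put $\lambda=pj\ge u/2\ge20$, and suppose $\nu\le\lambda^2/1000$. On this array, (9) gives
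$$\Pr[Y\le\lambda/2]\le4(2\lambda+\nu)/\lambda^2<1/2.$$
On the zero array, $\Pr[Y>\lambda/2]\le0.004$. Then (10) gives $1/2\le21(0.004)+61c$, which is false.

*Case (ii).* Unbiasedness gives $\mathbb E_PY=0$ and $\mathbb E_QY=t$, so $\mathbb E_QY^2\ge t^2$. With $\delta=0$, inequality (13) says $Q\le(1+20t/u)P$ as measures. Thus $t^2\le(1+20t/u)\nu$, which is (11). On the array with $j=\lfloor1/\epsilon\rfloor$ ones, unbiasedness and (10) give $(pj)^2\le\mathbb EY^2\le21\nu$, which is (12). □

The next lemma is a stability version of the admissibility of the Poisson mean. The differential inequality in its proof is the method of Hodges and Lehmann [9].

**Lemma 2.** *There is $c>0$ such that the following holds whenever $s\ge1/c$ and $p\le c$. Let $K$ count the marked items in a uniform $s$-subset of $n$ items, of which $j$ are marked. Given $K=k$, draw $W$ from a law $Q_k$ that does not depend on $j$. If*
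$$\mathbb E(W-pj)^2\le(1+c)pj+c\qquad\text{for all }0\le j\le n,$$
*then $Q_1((1/2,\infty))\ge3/4$.*

*Proof.* Otherwise there is a sequence of counterexamples with $c\to0$, and hence $s\to\infty$ and $p\to0$. For fixed $\lambda>0$, take $j=\lfloor\lambda/p\rfloor$. Then $pj\to\lambda$, and $K$ converges in distribution to a Poisson variable $K_\lambda$ with mean $\lambda$.

Taking $\lambda=1$ shows that, for each $k$, the second moment of $Q_k$ is eventually bounded. Pass to a diagonal subsequence on which the mean and variance of every $Q_k$ converge, to $m_k$ and $v_k$ respectively. Fatou's lemma gives
$$\mathbb E\big[(m_{K_\lambda}-\lambda)^2+v_{K_\lambda}\big]\le\lambda\qquad\text{for all }\lambda>0. \tag{14}$$

Let $b(\lambda)=\mathbb Em_{K_\lambda}-\lambda$. The series defining it converges absolutely for every $\lambda$. Termwise differentiation gives $1+b'(\lambda)=\operatorname{Cov}(m_{K_\lambda},K_\lambda)/\lambda$. By Cauchy–Schwarz and (14),
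$$b^2+\lambda(1+b')^2\le\lambda.$$
Hence $b(0+)=0$ and $b'\le-b^2/(2\lambda)\le0$. If $b$ were negative somewhere, it would stay negative and satisfy $(1/b)'\ge1/(2\lambda)$ from then on. This would eventually make $1/b$ positive, which is impossible.

So $b\equiv0$. Comparing power series gives $m_k=k$, and (14) then gives $v_k=0$. Thus $Q_1$ converges to the point mass at $1$, a contradiction. □

### 4.3 Lower Bound for General Graphs with Few Queries

Theorem 2(b) used the assumption $s\ge\sqrt n$. We now show that its conclusion fails for polynomially smaller samples.

**Theorem 4.** *Let $\epsilon=1$, $D=n-1$ and $s\le\sqrt n/30$. Every $\epsilon$-edge-DP, $(1,\tau)$-accurate algorithm making at most $s$ degree, neighbor and pair queries has*
$$\tau=\Omega\Big(\min\Big\{\frac1{s\sqrt{\log n}},\ \frac{n^{1/4}}{s^2}\Big\}\Big).$$

Here $\tau^*=\Theta(1/\sqrt{ns})$, so the second term is of order $(\sqrt n/s)^{3/2}\tau^*$. For $s\le n^{1/4}$ the minimum is the first term.

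*Proof.* We may assume $\nu\le1/(2000H_n)$, and must show $\nu=\Omega(\sqrt n/s^2)$. Let $t_0=\lfloor\sqrt n/(30s)\rfloor$ and $a_0=\lfloor T/2\rfloor\ge n/17$.

Fix integers $0\le a<a_0$ and $1\le t\le t_0$. Consider the array with $j$ entries equal to $a+t$ and the rest equal to $a$. Let $K$ count the sampled entries equal to $a+t$, and write $\pi_j(k)=\Pr[K=k]$. Let $b_k$ and $e_k$ be the first and second moments of $Y-sa-kt$ given $K=k$. They do not depend on $j$. Expanding (9) and subtracting the variance of $tK$, given by (1), yields
$$\sum_k\pi_j(k)\big(e_k+2tb_k(k-pj)\big)\le\nu+pst^2\,\frac{j(n-j)}{n^2}. \tag{15}$$

Multiply by $\omega_j=\frac1j+\frac1{n-j}$ and sum over $1\le j<n$. These weights are the prior behind the Pólya posterior of survey sampling [8]. They satisfy
$$\omega_j(k-pj)=\frac kj-\frac{s-k}{n-j}.$$
For $k\ge1$, the quantity
$$\frac kj\,\pi_j(k)=\binom{j-1}{k-1}\binom{n-j}{s-k}\Big/\binom ns$$
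is the probability that a random $s$-subset of $\{1,\dots,n\}$ has $k$th smallest element $j$. Its sum over $j<n$ is $1$ for $k<s$, and $1-p$ for $k=s$. The symmetric statement holds for $\frac{s-k}{n-j}\pi_j(k)$.

So all the $b_k$ cancel except $b_0$ and $b_s$, and $e_1$ has coefficient at least one. Dropping the other $e_k\ge0$, we obtain
$$e_1\le2H_n\nu+pst^2+2t(1-p)(\beta_a-\beta_{a+t}),$$
where $\beta_a$ is the bias of $Y$ on the constant array $a$. By (9), $|\beta_a|\le\sqrt\nu$.

Now choose $a$ uniformly from $\{0,\dots,a_0-1\}$. Let $\bar Q_t$ be the law of $Y-sa$ when one sampled entry is $a+t$ and the rest are $a$. The biases telescope, so
$$\int(y-t)^2\,d\bar Q_t(y)\le2H_n\nu+pst^2+\frac{4t^2\sqrt\nu}{a_0}\le\frac1{200}.$$
For $t=0$ the integral is at most $\nu$, by (9). Hence $\bar Q_t(I_t)\ge0.98$ for all $0\le t\le t_0$, where $I_t=(t-\frac12,t+\frac12)$.

Apply (10) to the arrays whose one exceptional entry is $a+t$ or $a+t-1$, and average over $a$. This gives
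$$0.98p\le21\big(\bar Q_0(I_t)+p\,\bar Q_{t-1}(I_t)\big)\le21\big(\bar Q_0(I_t)+0.02p\big).$$
So $\bar Q_0(I_t)\ge p/40$ for $1\le t\le t_0$. The intervals are disjoint, and therefore
$$\nu\ge\int y^2\,d\bar Q_0(y)\ge\frac p{40}\sum_{t=1}^{t_0}\frac{t^2}4=\Omega(pt_0^3)=\Omega(\sqrt n/s^2).\qquad\square$$

## 5 DISCUSSION

For $s=\sqrt n$, $\epsilon=1$ and general graphs, the optimal privacy term is $\Theta(n^{-3/4})$ at $C=1+c$ and $O(1/n)$ at $C=22$. We do not know whether the change happens at a single value of $C$. Our constant $c$ comes from a compactness argument, and $22$ has not been optimized.

For $C=1$, a factor $O(\log^4n)$ separates the bounds when $s\ge\sqrt n$, and we have not matched Theorem 4 for $s$ between $n^{1/4}$ and $\sqrt n$. Finally, Theorem 1 applies to any admissible statistic of the sampled degrees. It may therefore be useful for other degree-based quantities, such as star counts.
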